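# WHICH ABNORMAL EXTREMALS ARE LIMITS OF INFIMUM GAPS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with compact control sets, Lipschitz dynamics and closed endpoint constraints. A strong local minimizer that is not a relaxed strong local minimizer is known to satisfy the Hamiltonian inclusion in abnormal form. We show that the abnormal extremal can be chosen to meet an explicit set, which records where the velocity sets have nonconvex exposed faces. We then show that this condition is exact. In the absence of state constraints, it holds along a trajectory if and only if arbitrarily small perturbations of the dynamics, from a specified class, create a gap arbitrarily near that trajectory. With one extra scalar parameter, the gap can be made to occur at a local minimizer. The necessary condition extends to state constraints. So does the converse, if the constraint is smooth and regular and the adjoint does not vanish. Two examples concern the Type A theorem of Palladino and Vinter. One answers their question on the non-averaged adjoint equation in the negative. The other shows that their averaged inclusion needs a correction for nonsmooth data, which we supply.

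## 1. Introduction

We study the problem

$$
(P)\quad\begin{cases}\text{Minimize } g(x(0),x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. on }[0,1],\\ (x(0),x(1))\in C,\end{cases}
$$

where $x(t)\in\mathbb R^n$, $U(t)\subset\mathbb R^m$, and $C$ is closed. Put $F(t,x):=f(t,x,U(t))$.

A *trajectory* is an absolutely continuous solution of the differential equation for some measurable control. A *relaxed trajectory* is a solution of $\dot x\in\operatorname{co}F(t,x)$. Either is *admissible* if it satisfies the constraints. An admissible trajectory is a *strong local minimizer* if it has least cost among the admissible trajectories in some $L^\infty$ ball about it. *Relaxed strong local minimizers* are defined in the same way, using relaxed trajectories.

Relaxed trajectories are uniform limits of trajectories, but the approximations may violate the constraints. Following [9, 5], we call an admissible relaxed trajectory *isolated* if some $L^\infty$ ball about it contains no admissible trajectory. For a continuous cost, this is the same as a local infimum gap. In the terminology of Palladino and Vinter [12], a *Type A* relation deduces abnormality at a strong local minimizer that is not a relaxed one, and a *Type B* relation deduces it at an isolated relaxed trajectory.

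The subject goes back to Warga [14, 15]; see also Kaśkosz [7] and Ioffe [6]. Palladino and Vinter proved both relations for differential inclusions, in terms of Clarke's Hamiltonian inclusion [11], and then treated (P) in terms of the Maximum Principle [12]. Their Type A theorem for (P) uses the averaged adjoint inclusion

$$-\dot p(t)\in\operatorname{co}\bigcup_{u\in U(t)}\partial_xH(t,\bar x(t),p(t),u),\qquad H(t,x,p,u):=p\cdot f(t,x,u).\tag{1}$$

They ask whether the minimizing control alone can be used in (1).

Later work covers impulsive and abstract extensions [9, 10], nondegenerate multipliers [5] and higher-order conditions [8]. As reviewed in [8], the non-averaged adjoint relation has been obtained in Type A results when closeness is measured by the $L^1$ distance between controls. All these results lead from a gap to abnormality. They leave open which abnormal extremals are actually connected with gaps.

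Our results are as follows.

**(A)** At a strong local minimizer that is not a relaxed one, there is an abnormal solution of the Hamiltonian inclusion that meets the *defect set* $\mathcal D$ defined in Section 2. Its transversality condition involves only limits of normals at points of $C$ of lower cost. State constraints are allowed (Theorems 2.1 and 3.1). This strengthens the Type A relations of [11, 12], also for smooth data, and can exclude a gap at an abnormal minimizer.

**(B)** Without state constraints, an abnormal extremal meeting $\mathcal D$ exists along $\bar x$ *if and only if* $\bar x$ is a limit of isolated trajectories of perturbed problems, for the perturbations called plain in Section 2. If $n\ge2$ and a small additional two-valued control is allowed, the exact condition is abnormality alone (Theorem 2.2). With a state constraint, we prove the converse only when the constraint is smooth and regular and the adjoint does not vanish (Theorem 3.2).

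**(C)** The answer to the question in [12] is negative, already for polynomial data in the plane. For nonsmooth data, even (1) can fail (Section 4). A corrected version is given in Section 6.

Statement (B) is the main contribution. Its closest analogue in spirit is the radius theorem of Dontchev, Lewis and Rockafellar [4], which measures metric regularity by the perturbations that destroy it.

*Notation.* $\mathbb B$ is the closed unit ball and $d_C$ is the distance to $C$. $N_C$ and $\partial$ denote the limiting normal cone and subdifferential [13]. For a locally Lipschitz function, $\operatorname{co}\partial$ is Clarke's generalized gradient, the convex hull of the limits of gradients at nearby points. We write $e(x):=(x(0),x(1))$, and $\|\mu\|$ for the mass of a nonnegative measure.

## 2. Conditions for an Infimum Gap

The hypotheses are those of [12]. They refer to a given admissible relaxed trajectory $\bar x$.

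**(H1)** $f$ is measurable in $t$ and continuous in $(x,u)$. The multifunction $U$ is measurable, with nonempty compact values.

**(H2)** There are $\epsilon>0$ and $k,c\in L^1$ such that, for a.e. $t$ and all $u\in U(t)$, the map $f(t,\cdot,u)$ is $k(t)$-Lipschitz and bounded by $c(t)$ on $\bar x(t)+\epsilon\mathbb B$.

Throughout, $g$ is assumed continuous near $e(\bar x)$. Define the maximized Hamiltonian and the exposed faces by

$$\mathcal H(t,x,r):=\max_{v\in F(t,x)}r\cdot v,\qquad F(t,x;r):=\{v\in F(t,x): r\cdot v=\mathcal H(t,x,r)\}.$$

Subdifferentials of $\mathcal H$ are taken in $(x,r)$. Inside the tube of (H2) we have the standard implication [1, §3.2]

$$(w,v)\in\operatorname{co}\partial\mathcal H(t,x,r)\ \Longrightarrow\ |w|\le k(t)|r|,\quad v\in\operatorname{co}F(t,x;r).\tag{2}$$

An *abnormal costate along $\bar x$* is an absolutely continuous $p\not\equiv0$ such that

$$(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial\mathcal H(t,\bar x(t),p(t))\ \text{ a.e.},\qquad (p(0),-p(1))\in N_C(e(\bar x)).$$

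By (2) and Gronwall's inequality, such a $p$ never vanishes.

Let $\mathcal D(t):=\{(x,r):F(t,x;r)\text{ is not convex}\}$. The **defect set** $\mathcal D$ consists of the points $(\tau,\xi,r)$ such that, for every $\delta>0$, the set

$$\{t\in[0,1]:\ |t-\tau|\le\delta,\ \ \mathcal D(t)\cap((\xi,r)+\delta\mathbb B)\neq\emptyset\}$$

is not a null set. We say that $p$ *meets* $\mathcal D$ if $(\tau,\bar x(\tau),p(\tau))\in\mathcal D$ for some $\tau\in[0,1]$. Finally, for $e\in C$ put

$$N_C^{<}(e):=\{\lim\nu_i:\ \nu_i\in N_C(e_i),\ e_i\in C,\ e_i\to e,\ g(e_i)<g(e)\}\subset N_C(e).$$

**Theorem 2.1.** *Assume (H1) and (H2). Let $\bar x$ be a strong local minimizer for (P) that is not a relaxed strong local minimizer. Then there is an abnormal costate $p$ along $\bar x$ that meets $\mathcal D$ and satisfies $(p(0),-p(1))\in N_C^<(e(\bar x))$.*

For the converse we perturb the dynamics. A *perturbation* $\pi=(\rho,R,\varphi,b)$ replaces $f$ by

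$$f^\pi(t,x,u,\sigma):=R(t)f(t,x+\rho(t),u)+\varphi(t,x)+\sigma b(t),\qquad(u,\sigma)\in U(t)\times\{0,1\}.$$

Here $R(t)$ is an $n\times n$ matrix, and all four functions are measurable in $t$. We say that $\pi$ has *size at most $\eta$* if

- $\|\rho\|_{L^\infty}\le\eta$ and $\|R-I\|_{L^\infty}\le\eta$;
- for some $\ell$ with $\|\ell\|_{L^1}\le\eta$, the map $\varphi(t,\cdot)$ is $\ell(t)$-Lipschitz and bounded by $\ell(t)$, and $|b(t)|\le\ell(t)$.

The perturbation is *plain* if $b=0$, so that no control is added. The perturbed problem is denoted $(P^\pi)$.

**Theorem 2.2.** *Let $\bar x$ be an admissible relaxed trajectory, and assume (H1) and (H2). The following are equivalent.*

**(a)** *There is an abnormal costate along $\bar x$ that meets $\mathcal D$.*

**(b)** *For every $\eta>0$ there is a plain perturbation $\pi$ of size at most $\eta$ such that $(P^\pi)$ has an isolated relaxed trajectory $z$ with $\|z-\bar x\|_{L^\infty}\le\eta$.*

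**(c)** *For every $\eta>0$ there are a plain perturbation $\pi$ of size at most $\eta$ and a function $d$ with $\|d\|_{L^1}\le\eta$ such that the problem*

$$\text{Minimize } g(e(x))-\eta a(1)\quad\text{subject to}\quad\dot x=f^\pi(t,x,u,\sigma)+a\,d(t),\quad\dot a=0,\quad e(x)\in C,$$

*with state $(x,a)\in\mathbb R^n\times\mathbb R$, has a strong local minimizer $(z,0)$ that is not a relaxed strong local minimizer and satisfies $\|z-\bar x\|_{L^\infty}\le\eta$.*

*If $n\ge2$, the statements remain equivalent when "that meets $\mathcal D$" is deleted from (a) and "plain" is deleted from (b) and (c).*

**Comments.**

(1) By Theorem 2.1, a strong local minimizer is a relaxed one whenever no abnormal costate along it meets $\mathcal D$. Normality and convexity of the velocity sets are the two extreme cases of this test. In the first there are no abnormal costates, and in the second $\mathcal D$ is empty.

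(2) By Theorem 2.2, this test is necessary as well as sufficient for the absence of gaps near $\bar x$ under all small plain perturbations. Condition (a) does not imply a gap in the unperturbed problem.

(3) If $\nabla_xf(t,\cdot,\cdot)$ exists and is continuous, then, as the size tends to zero, the bound and the Lipschitz constant of $f^\pi-f$ on a smaller tube tend to zero in $L^1$, by dominated convergence. The perturbations are then small in the norms appearing in (H2).

## 3. State Constraints

We now add to (P), and to the meaning of admissibility, the constraint

$$h(t,x(t))\le0\quad\text{for all }t\in[0,1].$$

We use the following hypotheses on the tube of (H2). The second implies the first.

**(H3)** $h$ is upper semicontinuous, and Lipschitz in $x$ uniformly in $t$.

**(H3)′** $h$ and $\nabla_xh$ are continuous, and $\nabla_xh(t,\bar x(t))\ne0$ whenever $h(t,\bar x(t))=0$.

As usual,

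$$\partial_x^>h(t,x):=\operatorname{co}\{\lim\nabla_xh(t_i,x_i):(t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

This multifunction is bounded, has closed graph, and is empty where $h<0$.

Given an arc $p$, a finite Borel measure $\mu\ge0$ and a bounded Borel function $\gamma$, put

$$q(t):=p(t)+\int_{[0,t)}\gamma\,d\mu\quad(t<1),\qquad q(1):=p(1)+\int_{[0,1]}\gamma\,d\mu .$$

The triple $(p,\mu,\gamma)$ is an *abnormal multiplier along $\bar x$* if

- (i) $\|p\|_{L^\infty}+\|\mu\|\neq0$;
- (ii) $(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial\mathcal H(t,\bar x(t),q(t))$ a.e.;
- (iii) $(p(0),-q(1))\in N_C(e(\bar x))$;
- (iv) $\gamma(t)\in\partial_x^>h(t,\bar x(t))$ $\mu$-a.e.

Condition (iv) forces $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$. To account for the jumps of $q$, define

$$Q(t):=p(t)+\int_{[0,t)}\gamma\,d\mu+\mu(\{t\})\operatorname{co}\big(\{0\}\cup\partial^>_xh(t,\bar x(t))\big).$$

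The multiplier *meets* $\mathcal D$ if $(\tau,\bar x(\tau),r)\in\mathcal D$ for some $\tau$ and some $r\in Q(\tau)$.

**Theorem 3.1.** *Assume (H1)–(H3). Let $\bar x$ be a strong local minimizer for the state constrained problem that is not a relaxed strong local minimizer. Then there is an abnormal multiplier along $\bar x$ that meets $\mathcal D$ and satisfies $(p(0),-q(1))\in N_C^<(e(\bar x))$.*

A perturbation of size at most $\eta$ may now also replace $h$ by $h+\psi$, where $\psi$ is continuous, bounded by $\eta$, and $\eta$-Lipschitz in $x$. We read (a) with "multiplier" in place of "costate", and (b) and (c) with the constraint $h+\psi\le0$.

**Theorem 3.2.** *Let $\bar x$ be an admissible relaxed trajectory, and assume (H1), (H2) and (H3)′. Then (c) implies (b), and (b) implies (a). If (a) holds for a multiplier with $0\notin Q(t)$ for all $t\in[0,1]$, then (c) holds. For $n\ge2$, these assertions remain true after the deletions described in Theorem 2.2.*

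## 4. Examples

**Example 4.1 (an abnormal minimizer without a gap).** Let $f=f_0(t,x)+B(t,x)u$ satisfy (H1) and (H2), with $B$ continuous, $U$ the unit sphere, and no state constraint. If $B(t,x)^Tr\neq0$, the face $F(t,x;r)$ is a single point. A costate meeting $\mathcal D$ must therefore satisfy $B(\tau,\bar x(\tau))^Tp(\tau)=0$ for some $\tau$. If $B$ is square and invertible, Theorem 2.1 shows that every strong local minimizer is a relaxed one, whatever $g$ and $C$ are.

Normality tests cannot give this conclusion. For $\dot x=u$, $x(0)=0$, $|x(1)|\ge1$, every admissible trajectory is a ray, and has the abnormal costate $p\equiv x(1)$.

**Example 4.2 (the non-averaged adjoint equation fails).** Consider

$$\begin{cases}\text{Minimize }-x_2(1)\ \text{ subject to}\\ \dot x_1=u,\quad\dot x_2=x_1^2+(1-u^2)x_2,\quad u\in\{-1,0,1\},\\ x_1(0)=0,\quad x_2(0)=x_2(1).\end{cases}$$

The trajectory $\bar x\equiv0$ is generated only by $\bar u\equiv0$. It is a global minimizer. Indeed, suppose an admissible trajectory has $x_2(0)>0$. Then $x_2$ is nondecreasing, and so constant. This forces $x_1\equiv0$ and $u^2=1$ a.e., contradicting $\dot x_1=u$.

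For every $a>0$, equal weights on $u=\pm1$ give the admissible relaxed trajectory $x\equiv(0,a)$, of cost $-a$. So $\bar x$ is not a relaxed strong local minimizer.

The adjoint equation along $\bar u$ and the abnormal transversality condition read

$$\dot p_1=0,\qquad\dot p_2=-p_2,\qquad p_1(1)=0,\qquad p_2(0)=p_2(1).$$

Their only solution is $p\equiv0$. This answers the question in [12, §1] in the negative. The conclusion of Theorem 2.1 holds here with $p\equiv(0,-1)$.

**Example 4.3 (the averaged inclusion fails for nonsmooth data).** In Example 4.2, add a control $s\in[0,1]$, and add to the right side of the equation for $x_2$ the Lipschitz term

$$\chi(x_2,s):=x_2-\max\{0,\ s-2|x_2-s|\}.$$

We have $\chi\ge0$ for $x_2\ge0$, and $\chi(0,s)=0$. So $\bar x\equiv0$ is a global minimizer, as before. Since $\chi(a,a)=0$, the arcs $x\equiv(0,a)$ with $0<a\le1$ are still admissible relaxed trajectories.

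For each fixed $s$, including $s=0$, we have $\chi(x_2,s)=x_2$ near $x_2=0$. Hence (1) becomes

$$\dot p_1=0,\qquad-\dot p_2\in[1,2]\,p_2 .$$

With $p_1(1)=0$ and $p_2(0)=p_2(1)$, this again gives $p\equiv0$.

Thus Theorems 2.1(b) and 3.1(b) of [12] do not hold as stated under their hypotheses. The limit passage in their proof requires the right side of (1) to be upper semicontinuous in the state, which fails here.

## 5. Proofs

Theorems 2.1 and 2.2 are the case $h\equiv-1$ of Theorems 3.1 and 3.2. In that case $\mu=0$ and $Q(t)=\{p(t)\}$, which never contains $0$. So we prove the latter two theorems. Put $\kappa:=1+k+c$.

We use the Relaxation Theorem and Filippov's selection theorem [13, Ch. 2], the measurable projection and selection theorems, and Lyapunov's convexity theorem. We also use the following three facts.

**(F1) Stegall's principle** [3, §1.4]. A lower semicontinuous real function, bounded below on a nonempty closed bounded subset of a Hilbert space, attains its minimum there after the addition of a suitable continuous linear functional of arbitrarily small norm.

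**(F2) The Hamiltonian inclusion** ([1, Thm. 3.2.6], [13, Ch. 10]). Let $y$ be a strong local minimizer of $\Psi(e(x))$ subject only to $\dot x\in G(t,x)$ and a state constraint satisfying (H3). Suppose $\Psi$ is $C^1$ near $e(y)$. Suppose $G$ has nonempty compact convex values, is measurable in $t$, and is integrably bounded and integrably Lipschitz near $y$. Then there are $\lambda\ge0$ and $(p,\mu,\gamma)$, with $\lambda+\|p\|_{L^\infty}+\|\mu\|>0$, that satisfy (ii) and (iv) for these data and $(p(0),-q(1))=\lambda\nabla\Psi(e(y))$.

**(F3) Convergence of measures** [13, Prop. 9.2.1]. Let $A_i$ and $A$ be uniformly bounded multifunctions on $[0,1]$ with closed graphs. Suppose $A$ has convex, possibly empty, values and $\limsup\operatorname{Gr}A_i\subset\operatorname{Gr}A$. If $\mu_i\to\mu$ weakly\* and $\gamma_i(t)\in A_i(t)$ $\mu_i$-a.e., then a subsequence of $\gamma_i\mu_i$ converges weakly\* to $\gamma\mu$, where $\gamma(t)\in A(t)$ $\mu$-a.e.

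### 5.1. From gaps to multipliers

We begin with a standard convergence argument.

**Lemma 5.1.** *Let (H1)–(H3) hold about an admissible relaxed trajectory $z$. Let absolutely continuous arcs $z_i$ converge uniformly to $z$, and let $(p_i,\mu_i,\gamma_i)$ be triples whose associated functions $q_i$ are uniformly bounded. Assume:*

1. *$(-\dot p_i,\dot z_i)\in\operatorname{co}\partial\mathcal H(t,\xi_i,r_i)+\varepsilon_i(t)\mathbb B$ a.e., for measurable functions with $\|\xi_i-z\|_{L^\infty}\to0$ and $\int(\varepsilon_i+\kappa|r_i-q_i|)\,dt\to0$.*
2. *$\gamma_i(t)\in A_i(t)$ $\mu_i$-a.e., where the $A_i$ are as in (F3) with $A(t)=\partial_x^>h(t,z(t))$.*
3. *$(p_i(0),-q_i(1))-\nu_i\to0$, where $\nu_i\in N_C(e_i)$, $e_i\to e(z)$ and $|\nu_i|^2+\|\mu_i\|^2=1$.*

*Then, along a subsequence, $\nu_i\to(p(0),-q(1))$ and $\|\mu_i\|\to\|\mu\|$ for an abnormal multiplier $(p,\mu,\gamma)$ along $z$. If $t_i\in[0,1)$ and $t_i\to\tau$, all cluster points of $q_i(t_i)$ along this subsequence lie in $Q(\tau)$.*

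*Proof.* By (2), the derivatives $\dot p_i,\dot z_i$ are equi-integrable. Along a subsequence, $p_i\to p$ uniformly and $(\dot p_i,\dot z_i)\to(\dot p,\dot z)$ weakly in $L^1$. By (F3), we may also assume that $\mu_i\to\mu$ and $\gamma_i\mu_i\to\gamma\mu$ weakly\*, where (iv) holds. Then $\|\mu_i\|\to\|\mu\|$, and $q_i\to q$ at $t=1$ and off a countable set. Assumption 3 gives (i) and (iii).

After a further extraction, $r_i\to q$ and $\varepsilon_i\to0$ a.e. The multifunction $\operatorname{co}\partial\mathcal H(t,\cdot,\cdot)$ is upper semicontinuous with compact convex values, so Mazur's lemma gives (ii).

For the last assertion, take $s>0$ such that $\tau\pm s$ are not atoms of $\mu$, and let $I_s:=[\tau-s,\tau+s]\cap[0,1]$. For large $i$,

$$q_i(t_i)=p_i(t_i)+\int_{[0,\tau-s)}\gamma_i\,d\mu_i+\int_{I_s\cap[0,t_i)}\gamma_i\,d\mu_i .$$

Given $\eta>0$, we have $A_i(t)\subset A(\tau)+\eta\mathbb B$ on $I_s$ for small $s$ and large $i$. The last integral then lies in $\mu_i(I_s)\big(\operatorname{co}(\{0\}\cup A(\tau))+\eta\mathbb B\big)$. Let $i\to\infty$, then $s\downarrow0$, then $\eta\downarrow0$. ∎

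The next lemma is essentially the Type B relation of [11]. We prove it in the form needed here. The use of Stegall's principle to obtain Hamiltonian conditions without convexity is due to Clarke [2]; see also [11].

**Lemma 5.2.** *If (H1)–(H3) hold about an isolated relaxed trajectory $z$, there is an abnormal multiplier along $z$ with $|(p(0),-q(1))|^2+\|\mu\|^2=1$.*

*Proof.* Choose $\epsilon'\in(0,\epsilon)$ so that the set $\mathcal O$ of trajectories with $\|x-z\|_{L^\infty}\le\epsilon'$ has no admissible member. This set is nonempty, closed and bounded in the Hilbert space $X$ of arcs with norm $(|x(0)|^2+\int|\dot x|^2/\kappa\,dt)^{1/2}$. The function

$$\Phi(x):=\Big(d_C(e(x))^2+\big(\max_th(t,x(t))^+\big)^2\Big)^{1/2}$$

is continuous for uniform convergence, positive on $\mathcal O$, and zero at $z$.

For $\theta>0$, (F1) provides $\alpha$ and $\zeta(\cdot)$ with $|\alpha|^2+\int\kappa|\zeta|^2dt\le\theta^4$ such that

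$$J(x):=\Phi(x)+\alpha\cdot x(0)+\int_0^1\big(\theta|x-z|^2+\zeta\cdot\dot x\big)\,dt$$

has a minimizer $y$ on $\mathcal O$.

A relaxed trajectory $x$ with $\|x-z\|_{L^\infty}<\epsilon'$ is a uniform limit of elements of $\mathcal O$, and hence also their weak limit in $X$. So $J(y)\le J(x)$. Taking $x=z$ gives $\int|y-z|^2dt=O(\theta)$. By equicontinuity, $y\to z$ uniformly as $\theta\downarrow0$. For small $\theta$, therefore, $y$ is a strong local minimizer of $J$ among relaxed trajectories.

Let $e_\theta$ be a point of $C$ nearest to $e(y)$, and put $a_\theta:=\max_th(t,y(t))^+$. Introduce a constant state $a$, impose $h(t,x)-a\le0$, and replace $\Phi$ by $(|e(x)-e_\theta|^2+a(1)^2)^{1/2}$. Under the constraint, this function majorizes $\Phi$. It equals $\Phi(y)>0$ at $(y,a_\theta)$ and is smooth nearby. So $(y,a_\theta)$ is a strong local minimizer of the new problem.

Represent the integral in $J$ by one more state and apply (F2). The costate of that state is the constant $-\lambda$, and transversality gives

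$$\|\mu\|=\lambda\frac{a_\theta}{\Phi(y)},\qquad(p(0),-q(1))=\lambda\big(\nu+(\alpha,0)\big),\qquad\nu:=\frac{e(y)-e_\theta}{\Phi(y)}\in N_C(e_\theta).$$

The Hamiltonian inclusion gives

$$(-\dot p,\dot y)\in\operatorname{co}\partial\mathcal H(t,y,q-\lambda\zeta)+2\lambda\theta\epsilon'\mathbb B\quad\text{a.e.}$$

If $\lambda=0$, all multipliers vanish, by (2). So we take $\lambda=1$, and then $|\nu|^2+\|\mu\|^2=1$. If $\mu\ne0$ then $a_\theta>0$, so $\gamma(t)\in\partial_x^>h(t,y(t))$ $\mu$-a.e.

Finally, $\int\kappa|\zeta|\,dt\to0$ as $\theta\downarrow0$, and Gronwall's inequality bounds $q$ uniformly. Now apply Lemma 5.1. ∎

**Proposition 5.3.** *Assume (H1)–(H3) about $\bar x$. Let $\pi_i$ be perturbations of sizes $\eta_i\to0$, and suppose that either all $\psi_i=0$ or (H3)′ holds. Let $z_i$ be isolated for $(P^{\pi_i})$, with $z_i\to\bar x$ uniformly. Then there is an abnormal multiplier along $\bar x$ for which $(p(0),-q(1))$ is a subsequential limit of vectors $\nu_i\in N_C(e(z_i))$. If the $\pi_i$ are plain, this multiplier meets $\mathcal D$.*

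*Proof.* For large $i$, Lemma 5.2 applies to $(P^{\pi_i})$ and gives normalized multipliers $(p_i,\mu_i,\gamma_i)$ along $z_i$. The maximized Hamiltonian of that problem is

$$\mathcal H(t,x+\rho_i,R_i^Tr)+r\cdot\varphi_i(t,x)+(r\cdot b_i)^+.$$

Since $|\dot p_i|\le(2k+\ell_i)|q_i|$, the $q_i$ are uniformly bounded. By the sum and chain rules, assumption 1 of Lemma 5.1 holds with

$$\xi_i=z_i+\rho_i,\qquad r_i=R_i^Tq_i,\qquad\varepsilon_i=\eta_ic+\ell_i(|q_i|+2).$$

Take $A_i(t):=\partial_x^>(h+\psi_i)(t,z_i(t))$. If $\psi_i=0$, assumption 2 follows from the closed graph property. Under (H3)′, any point $(t,\gamma)$ of $\limsup\operatorname{Gr}A_i$ has $h(t,\bar x(t))=0$ and $\gamma=\nabla_xh(t,\bar x(t))\ne0$. It therefore satisfies $\gamma\in\partial^>_xh(t,\bar x(t))$. Assumption 3 holds with $\nu_i=(p_i(0),-q_i(1))$. Lemma 5.1 now gives the first assertion.

Suppose the $\pi_i$ are plain. Being isolated, $z_i$ is not an ordinary trajectory. So there is a set $E_i$ of positive measure on which

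$$\dot z_i\notin R_iF(t,\xi_i)+\varphi_i(t,z_i).$$

On the other hand, (2) for the perturbed system gives

$$\dot z_i\in R_i\operatorname{co}F(t,\xi_i;r_i)+\varphi_i(t,z_i)\quad\text{a.e.}$$

Hence $(\xi_i(t),r_i(t))\in\mathcal D(t)$ for a.e. $t\in E_i$.

Choose a density point $t_i\in(0,1)$ of $E_i$ at which $q_i$ is continuous. Along a subsequence, $t_i\to\tau$ and $q_i(t_i)\to r\in Q(\tau)$. Given $\delta>0$, fix $i$ large. For a.e. $t\in E_i$ close enough to $t_i$, the point $(t,\xi_i(t),r_i(t))$ is within $\delta$ of $(\tau,\bar x(\tau),r)$. These $t$ form a set of positive measure, so $(\tau,\bar x(\tau),r)\in\mathcal D$. ∎

### 5.2. Proof of Theorem 3.1

There are admissible relaxed trajectories $z_i\to\bar x$ with $g(e(z_i))<g(e(\bar x))$. For large $i$ they are isolated. Otherwise, by continuity of $g$, admissible trajectories close to $z_i$ would contradict the local minimality of $\bar x$. Apply Proposition 5.3 to the unperturbed data. ∎

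### 5.3. Proof of Theorem 3.2

In both versions of the theorem, (b) implies (a) by Proposition 5.3.

Suppose (c) holds. The argument of §5.2 gives isolated relaxed trajectories $(z',a')$ arbitrarily close to $(z,0)$. Then $z'$ is isolated for the perturbation obtained by replacing $\varphi$ with $\varphi+a'd$. For $|a'|\le1$ this has size at most $2\eta$, so (b) holds.

It remains to prove (c), given a multiplier with $0\notin Q(t)$ for all $t$. We treat two cases together.

- **Case I.** The multiplier meets $\mathcal D$, and we seek a plain perturbation.
- **Case II.** We have $n\ge2$, and $b\ne0$ is allowed.

We shall construct a perturbed problem with only one admissible relaxed trajectory $z$ in some ball. The parameter $a$ will then determine whether $z$ is an ordinary trajectory. Fix a small $\delta>0$. The symbol $o(1)$ denotes quantities that tend to zero with $\delta$, uniformly in $t$ outside null sets.

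**Step 1. Adjusting the measure.** By (H3)′ we may take $\gamma(t)=\nabla_xh(t,\bar x(t))$ for all $t$. The set $Q(t)$ contains $q(t)$ and the one-sided limits of $q$ at $t$. Hence $|q|$ is bounded away from zero.

In Case II put $T:=\emptyset$ and $\tilde\mu:=\mu$. In Case I choose $(\tau,\bar x(\tau),\bar r)\in\mathcal D$ with

$$\bar r=p(\tau)+\int_{[0,\tau)}\gamma\,d\mu+\lambda\,\mu(\{\tau\})\gamma(\tau)\ne0,\qquad\lambda\in[0,1].$$

Let $T:=[\tau-\delta,\tau+\delta]\cap[0,1]$. Define $\tilde\mu$ by removing the mass of $\mu$ on $T$ and placing masses $\lambda\mu(\{\tau\})$ and $(1-\lambda)\mu(\{\tau\})$ at the left and right ends of $T$.

Since $\gamma$ is continuous and $\mu(T\setminus\{\tau\})=o(1)$,

$$p(t)+\int_{[0,t)}\gamma\,d\tilde\mu=\begin{cases}q(t)+o(1)&\text{for a.e. }t\notin T,\\ \bar r+o(1)&\text{for a.e. }t\in T.\end{cases}\tag{3}$$

Also $\int\gamma\,d\tilde\mu=\int\gamma\,d\mu+o(1)$, and $h(t,\bar x(t))=o(1)$ on $\operatorname{supp}\tilde\mu$.

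**Step 2. Replacing generalized gradients by gradients.** By (ii) and Carathéodory's theorem, for a.e. $t$ the vector $(-\dot p(t),\dot{\bar x}(t))$ is within $\delta$ of a convex combination of $2n+1$ gradients of $\mathcal H(t,\cdot,\cdot)$, taken at points within $\delta$ of $(\bar x(t),q(t))$. The set of differentiability points and the gradient are product measurable. So the points and weights can be chosen measurably in $t$.

These gradients are bounded by a fixed multiple of $\kappa$. Divide $[0,1]$ into finitely many intervals on each of which $\int\kappa\,dt<\delta$, and apply Lyapunov's theorem on each. We obtain a measurable choice $(\xi(t),r(t))$ among the $2n+1$ points such that $(w,v):=\nabla\mathcal H(t,\xi,r)$ satisfies

$$\sup_t\Big|\int_0^t(w+\dot p,\ v-\dot{\bar x})\,ds\Big|=o(1).\tag{4}$$

Differentiability in $r$ implies $F(t,\xi(t);r(t))=\{v(t)\}$.

**Step 3. Inserting a nonconvex face (Case I).** A nonconvex compact set contains two points whose open connecting segment misses the set. Consider the tuples $(t,\xi,r,v^0,v^1)$ with $t\in T$, $|(\xi,r)-(\bar x(\tau),\bar r)|\le\delta$, and

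$$v^0,v^1\in F(t,\xi;r),\qquad v^0+a(v^1-v^0)\notin F(t,\xi)\quad\text{for }0<a<1.\tag{5}$$

They form a product measurable set. Indeed, the last condition says that, for each integer $j\ge2$, the distance from $v^0+a(v^1-v^0)$ to $F(t,\xi)$ has a positive minimum over $a\in[1/j,1-1/j]$.

The projection $E\subset T$ of this set is measurable, and has positive measure by the definition of $\mathcal D$. We redefine the functions of Step 2 on $T$:

- On $E$, select $(\xi,r,v^0,v^1)$ measurably and put $v:=v^0$.
- On $T\setminus E$, put $(\xi,r):=(\bar x(t),\bar r)$ and select $v\in F(t,\xi;r)$ measurably.
- On all of $T$, put $w:=0$.

Estimate (4) persists, because $\int_T\kappa\,dt=o(1)$.

**Step 4. The new arcs.** By (iii), there are $e=(e_0,e_1)\in C$ within $\delta$ of $e(\bar x)$ and a proximal normal $\nu=(\nu_0,\nu_1)$ to $C$ at $e$ within $\delta$ of $(p(0),-q(1))$. Thus, for some $M>0$,

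$$\nu\cdot(e'-e)\le M|e'-e|^2\quad\text{for all }e'\in C.\tag{6}$$

Define

$$z(t):=e_0+\int_0^t(v+\alpha)\,ds,\qquad\tilde p(t):=\nu_0-\int_0^t(w+\beta)\,ds,$$

and let $\tilde q$ be associated with $(\tilde p,\tilde\mu,\gamma)$. The constant vectors $\alpha,\beta$ are chosen so that $z(1)=e_1$ and $\tilde q(1)=-\nu_1$.

By Step 1 and (4), the quantities $\alpha$, $\beta$, $z-\bar x$, $\xi-z$ and $r-\tilde q$ are all $o(1)$. By (3), $|\tilde q|$ has a positive essential lower bound independent of small $\delta$.

**Step 5. The perturbation.** Choose $s\in(0,\tfrac12)$ so that $S:=[0,s]\cup[1-s,1]$ satisfies $19M\int_S\kappa\,dt\le\delta$. For $0<\epsilon'\le\min\{s,\delta\}$ define the measurable functions

$$\omega(t):=\sup_{0<|y|\le\epsilon'}\frac{\big(\mathcal H(t,\xi+y,r)-\mathcal H(t,\xi,r)-w\cdot y\big)^+}{|y|},\qquad L:=\omega+|\beta|+\delta+19M\kappa\mathbf 1_S .$$

We have $\omega\le2k|r|$, whatever the value of $\epsilon'$. Off $T$, differentiability gives $\omega(t)\to0$ as $\epsilon'\downarrow0$. By dominated convergence, we can fix $\epsilon'$ so small that

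$$\int_{[0,1]\setminus T}\omega\,dt\le\delta,\qquad\epsilon'L\le\kappa|\tilde q|\quad\text{a.e.}\tag{7}$$

Then $\|L\|_{L^1}=o(1)$. Set

$$\rho:=\xi-z,\qquad R:=I+\frac{\tilde q\,(r-\tilde q)^T}{|\tilde q|^2},$$

$$\varphi(t,x):=\dot z-Rv-L\min\{|x-z(t)|,1\}\frac{\tilde q}{|\tilde q|^2}.$$

Note that $R^T\tilde q=r$ and $\dot z-Rv=\alpha+(I-R)v$. These data have size $o(1)$, and we may assume $|R|\le2$.

For the state constraint, choose $\theta=o(1)$, $\theta>0$, such that

- $h(t,z(t))\le\theta$ for all $t$;
- $|h(t,z(t))|\le\theta$ on $\operatorname{supp}\tilde\mu$;
- $|\nabla_xh(t,x)-\gamma(t)|\le\theta$ whenever $|x-z(t)|\le\delta$.

Put

$$\psi(t,x):=\min\{-h(t,z(t)),\theta\}+\theta\min\{|x-z(t)|,1\}.$$

This also has size $o(1)$. We have $(h+\psi)(t,z(t))\le0$, with equality on $\operatorname{supp}\tilde\mu$. By the mean value theorem, for $t\in\operatorname{supp}\tilde\mu$ and $|y|\le\epsilon'$,

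$$(h+\psi)(t,z(t)+y)\le0\ \Longrightarrow\ \gamma(t)\cdot y\le0.\tag{8}$$

**Step 6. Local uniqueness.** *Suppose that $\|x-z\|_{L^\infty}\le\epsilon'$, $e(x)\in C$, $(h+\psi)(t,x(t))\le0$ for all $t$, and*

$$\dot x=Rv'+\varphi(t,x)+\zeta,\qquad v'\in\operatorname{co}F(t,x+\rho),\quad\tilde q\cdot\zeta=0,\quad|\zeta|\le4\kappa\quad\text{a.e.}\tag{9}$$

*We claim that $x=z$.*

Put $y:=x-z$. Then $x+\rho=\xi+y$ and

$$\dot y=R(v'-v)-L|y|\frac{\tilde q}{|\tilde q|^2}+\zeta .$$

By (7), $|\dot y|\le9\kappa$. Since $r\cdot v=\mathcal H(t,\xi,r)$,

$$\tilde q\cdot\dot y\le\mathcal H(t,\xi+y,r)-\mathcal H(t,\xi,r)-L|y|\le w\cdot y+(\omega-L)|y|.$$

Integrate by parts, and use $\dot{\tilde p}=-w-\beta$ and (8):

$$-\nu\cdot e(y)=\int_0^1(\dot{\tilde p}\cdot y+\tilde q\cdot\dot y)\,dt+\int\gamma\cdot y\,d\tilde\mu\le-\int_0^1(\delta+19M\kappa\mathbf 1_S)|y|\,dt.$$

With (6), this gives

$$\delta\int_0^1|y|\,dt+19M\int_S\kappa|y|\,dt\le M|e(y)|^2.\tag{10}$$

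For each $t\in[0,s]$ we have $|y(0)|^2\le|y(t)|^2+2\int_0^s|y||\dot y|$. Average over $t$ and use $|y|\le s$:

$$|y(0)|^2\le\int_0^s(1+2|\dot y|)|y|\,dt\le19\int_0^s\kappa|y|\,dt.$$

The same argument applies at $t=1$, so $|e(y)|^2\le19\int_S\kappa|y|\,dt$. By (10), $y\equiv0$.

**Step 7. The gap.** We now choose $b$ and $d$, and ask when $z$ solves $\dot x=f^\pi+a\,d$.

In Case I take $b:=0$, and $d:=R(v^0-v^1)$ on $E$, $d:=0$ elsewhere. Then $\tilde q\cdot d=0$, $|d|\le4\kappa$ and $\|d\|_{L^1}=o(1)$. Along $z$, the equation requires the velocity $v'$ selected from $F(t,\xi)$, or from its convex hull, to be

$$v'=v\ \text{ off }E,\qquad v'=v^0+a(v^1-v^0)\ \text{ on }E.$$

In Case II take a measurable $b$ with $|b|=\delta$ and $\tilde q\cdot b=0$, and put $d:=-b$. Along $z$, the equation reads

$$R(v'-v)+(\sigma-a)b=0,$$

where $\sigma\in[0,1]$ in the relaxed system. The scalar product with $\tilde q$ gives $r\cdot v'=r\cdot v$. Since the face is a single point, $v'=v$, and then $\sigma=a$.

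In both cases $z$ is an ordinary trajectory for $a=0$. For $0<a<1$ it is a relaxed trajectory and not an ordinary one; in Case I this follows from (5). Moreover, for $|a|\le1$, every relaxed solution satisfies (9).

Let $(x,a)$ be an admissible trajectory of the problem in (c), with $\|x-z\|_{L^\infty}\le\epsilon'$ and $|a|<1$. Step 6 gives $x=z$, and hence $a\le0$. So $(z,0)$ is a strong local minimizer. The admissible relaxed trajectories $(z,a)$ with small $a>0$ have lower cost. Taking $\delta$ small enough in terms of $\eta$ proves (c). ∎

## 6. The Adjoint Inclusion in Control Form, and a Special Case

We finish by expressing (ii) in terms of the controls. Given an abnormal multiplier, let $U^*(t)$ be the set of maximizers of $H(t,\bar x(t),q(t),\cdot)$ on $U(t)$. Put

$$W(t,u):=\operatorname{co}\big\{\lim w_j:\ w_j\in\operatorname{co}\partial_xH(t,x_j,q(t),u_j),\ x_j\to\bar x(t),\ u_j\to u,\ u_j\in U(t)\big\}.$$

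**Proposition 6.1.** *Under (H1)–(H3), every abnormal multiplier along $\bar x$ satisfies*

$$(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\{(w,f(t,\bar x(t),u)):u\in U^*(t),\ w\in W(t,u)\}\quad\text{a.e.}\tag{11}$$

*Proof.* Let $\mathcal H(t,\cdot,\cdot)$ be differentiable at $(x,r)$, and let $u$ maximize $H(t,x,r,\cdot)$. Then $\nabla_r\mathcal H=f(t,x,u)$. Also $H(t,\cdot,r,u)\le\mathcal H(t,\cdot,r)$, with equality at $x$. So $\nabla_x\mathcal H$ is a Fréchet supergradient of $H(t,\cdot,r,u)$ at $x$, and

$$\nabla_x\mathcal H\in\operatorname{co}\partial_xH(t,x,r,u)\subset\operatorname{co}\partial_xH(t,x,q(t),u)+k(t)|r-q(t)|\mathbb B.$$

Let $(x,r)\to(\bar x(t),q(t))$. The maximizers cluster in $U^*(t)$, by compactness of $U(t)$. Taking convex hulls and using (ii) gives (11). ∎

Theorem 3.1 and (11) give the corrected averaged relation. If $(x,u)\mapsto\operatorname{co}\partial_xH(t,x,q(t),u)$ has closed graph, then $W(t,u)=\operatorname{co}\partial_xH(t,\bar x(t),q(t),u)$. We then recover (1), with $q$ in place of $p$ on the right, and with two refinements. Only maximizing controls appear, and the same weights reproduce $\dot{\bar x}$.

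**Corollary 6.2.** *In Theorem 3.1, let $\bar u$ generate $\bar x$. Suppose that $f=f_1(t,x)+f_2(t,x,u)$, where $\nabla_xf_2(t,\cdot,\cdot)$ exists and is continuous. Suppose also that, for a.e. $t$ and all finite convex combinations with $u_j\in U(t)$,*

$$\sum_j\lambda_jf_2(t,\bar x,u_j)=f_2(t,\bar x,\bar u)\ \Longrightarrow\ \sum_j\lambda_j\nabla_xf_2(t,\bar x,u_j)=\nabla_xf_2(t,\bar x,\bar u).$$

*Then the multiplier of Theorem 3.1 also satisfies $\bar u(t)\in U^*(t)$ and $-\dot p(t)\in\operatorname{co}\partial_xH(t,\bar x(t),q(t),\bar u(t))$ a.e.*

*Proof.* The maximum condition follows from (2) and (ii). Here

$$W(t,u)=\operatorname{co}\partial_x(q\cdot f_1)(t,\bar x)+\nabla_xf_2(t,\bar x,u)^Tq.$$

The first term is convex and independent of $u$. Apply the assumed implication to the convex combination in (11). ∎

The assumed implication holds if $f_2=B(t,x)u$ with $B$ of full column rank, the case treated in [12, Thm. 6.1]. It also holds if $\dot{\bar x}(t)$ is an extreme point of $\operatorname{co}F(t,\bar x(t))$ produced by only one control value. Example 4.2 shows that it cannot be omitted.

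## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] F. H. Clarke, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc. 173, no. 816, 2005.

[3] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[4] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.* 355 (2003), 493–517.

[5] G. Fusco and M. Motta, Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints, *SIAM J. Control Optim.* 60 (2022), 280–309.

[6] A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.* 349 (1997), 2871–2900.

[7] B. Kaśkosz, Extremality, controllability, and abundant subsets of generalized control systems, *J. Optim. Theory Appl.* 101 (1999), 73–108.

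[8] M. Motta, M. Palladino and F. Rampazzo, Minimizers that are not impulsive minimizers and higher order abnormality, arXiv:2603.11302, 2026.

[9] M. Motta, F. Rampazzo and R. B. Vinter, Normality and gap phenomena in optimal unbounded control, arXiv:1805.03407, 2018.

[10] M. Palladino and F. Rampazzo, A geometrically based criterion to avoid infimum-gaps in optimal control, arXiv:1909.05385, 2019.

[11] M. Palladino and R. B. Vinter, Minimizers that are not also relaxed minimizers, *SIAM J. Control Optim.* 52 (2014), 2164–2179.

[12] M. Palladino and R. B. Vinter, When are minimizing controls also minimizing relaxed controls?, *Discrete Contin. Dyn. Syst.* 35 (2015). Statements and theorem numbers are quoted from the authors' manuscript.

[13] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[14] J. Warga, Normal control problems have no minimizing strictly original solutions, *Bull. Amer. Math. Soc.* 77 (1971), 625–628.

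[15] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
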